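\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\mais}{\mathsf{MAIS}}
\newcommand{\minrank}{\mathsf{minrank}}
\newcommand{\F}{\mathbb{F}_2}

\begin{document}

\title{Deciding Whether Linear Index Codes are Optimal is coNEXP-Complete, Already for Four Versus Five Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error unicast index coding with one-bit messages, and ask for which instances linear codes are optimal. We show that they are optimal whenever two coded bits suffice, for any number of receivers, and that this fails for three bits. For every fixed $k\ge4$, deciding whether $k$ bits suffice is NEXP-complete, even when the best linear code is known to have $k+1$ bits. Recognizing the instances for which linear codes are optimal is therefore coNEXP-complete. Without any complexity assumption, certifying either the optimality or the suboptimality of linear codes takes exponential time in the worst case. This work complements the result by Ong (ISIT 2014), who showed that linear codes are optimal for up to five receivers and proposed extending his classification to larger instances. The only codelength whose complexity remains open is three.
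\end{abstract}

\section{Introduction}

We study a sender that broadcasts to receivers who already hold some of its messages. Ong~\cite{ong14} proved that linear codes are optimal for up to five receivers, by a classification that almost avoids the exhaustive search over non-linear codes. We show that no efficiently checkable classification can cover all instances, even for codes of only four bits.

\subsection{Unicast Index Coding and Side-Information Graph}

An instance is a directed graph $G$ on $n$ vertices. The sender holds $x\in\F^{V(G)}$. Receiver $i$ wants $x_i$, and knows $x_j$ exactly when $i\to j$ is an arc. The \emph{interference set} $B_i$ consists of the vertices $j\ne i$ for which receiver $i$ does not know $x_j$. These sets determine $G$.

Write $e_i$ for a unit vector. A map $\epsilon:\F^{V(G)}\to\F^\ell$ lets receiver $i$ decode if and only if
\begin{equation}\label{eq:decode}
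\epsilon(x+e_i+z)\ne\epsilon(x)
\end{equation}
for all $x$ and all $z$ supported on $B_i$. It is an \emph{index code} if this holds for every $i$. We denote the shortest codelength by $\ell^*(G)$, the shortest length of an $\F$-linear code by $\minrank(G)$, and the largest order of an acyclic induced subgraph by $\mais(G)$.

\subsection{Existing Results}

Bar-Yossef et al.~\cite{bbjk} showed that
\[
\mais(G)\le\ell^*(G)\le\minrank(G).
\]
The second inequality can be strict~\cite{ls,alon}. One can find $\ell^*(G)$ by colouring the \emph{confusion graph}, whose $2^n$ vertices are the message vectors and whose edges are the pairs in \eqref{eq:decode}. Ong showed that $\minrank(G)=\mais(G)$ if $\mais(G)\ge n-2$~\cite{ong13}. He then obtained $\ell^*(G)=\minrank(G)$ for $n\le5$, colouring only two confusion graphs~\cite{ong14}.

Computing the minrank is NP-hard~\cite{peeters}, and deciding whether $\minrank(G)\le2$ is NP-complete~\cite{dau}. Approximating $\ell^*(G)$ within any constant factor is hard under a variant of the unique games conjecture~\cite{langberg}. These results leave open whether an optimal codelength has a short certificate. When the message length is unbounded, deciding whether the broadcast rate is below a given integer is undecidable~\cite[Thm.~9]{undec}. For one-bit messages the problem is finite, so that result does not apply.

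The closest results that we know concern Boolean networks. Bridoux et al.~\cite{bdpr} proved that deciding whether a \emph{signed} digraph supports a network with at least a given number of fixed points is NEXP-complete; see also~\cite{period} for problems on periods. Signs impose monotonicity on the local functions, whereas the decoders of an index code are unrestricted.

\subsection{Our Contributions}

Throughout, graphs are directed, messages are single bits, and no decoding error is allowed. We first determine the codelengths at which linear codes are always optimal.

\begin{theorem}\label{thm:two}
If $\ell^*(G)\le2$, then $\ell^*(G)=\minrank(G)$. There is a graph with $\ell^*(G)=3<\minrank(G)$.
\end{theorem}

A similar threshold, between two and three messages, is known for binary multicast networks~\cite{dfz}. Our main result is the following, where NEXP denotes nondeterministic exponential time.

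\begin{theorem}\label{thm:main}
For every fixed $k\ge4$, deciding whether $\ell^*(G)\le k$ is NEXP-complete. It remains NEXP-hard on graphs with $\mais(G)\ge k$ and $\minrank(G)=k+1$. Deciding whether $\ell^*(G)=\minrank(G)$ is coNEXP-complete.
\end{theorem}

Our reduction increases the size only linearly, which gives an unconditional lower bound.

\begin{theorem}\label{thm:time}
There is a constant $c>0$ such that none of the following four properties of an $n$-vertex graph is accepted by a nondeterministic Turing machine in time $O(2^{cn})$:
\begin{gather*}
\ell^*(G)\le4,\qquad \ell^*(G)<\minrank(G),\\
\ell^*(G)>4,\qquad \ell^*(G)=\minrank(G).
\end{gather*}
\end{theorem}

Guessing and checking a colouring of the confusion graph takes time $2^{O(n)}$. As a way to certify $\ell^*(G)\le4$, it is thus optimal up to the constant in the exponent. Moreover, no family of converse bounds with polynomial-time checkable certificates can establish the optimality of linear codes in every case where it holds.

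Deciding whether $\ell^*(G)\le k$ is trivial for $k=1$. It is NP-complete for $k=2$, by Theorem~\ref{thm:two} and~\cite{dau}. We do not settle $k=3$, for which we know only that the problem is NP-hard and in NEXP.

\section{Proofs of Theorems~\ref{thm:two}--\ref{thm:time}}

\subsection{Two Bits}

Suppose that $j\in B_i$. By \eqref{eq:decode}, the sets of codewords
\[
\{\epsilon(z)\}\quad\text{and}\quad\{\epsilon(e_i+z)\},
\]
where $z$ ranges over the vectors supported on $B_i$, are disjoint. Each has at least two elements, because flipping $x_j$ always changes the codeword. So if $\ell^*(G)=1$, then every $B_i$ is empty, and $\sum_jx_j$ is an index code.

If $\epsilon$ has two bits, then both sets have exactly two elements. Put $a_j=\epsilon(e_j)+\epsilon(0)\ne0$. All $j\in B_i$ then have the same $a_j$, and it differs from $a_i$. Hence $\sum_jx_ja_j$ is a two-bit linear code. This proves the first part of Theorem~\ref{thm:two}. The second part is proved after Lemma~\ref{lem:seed}.

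This also gives a short proof of the theorem in~\cite{ong14}. Let $n\le5$. By~\cite{ong13}, we may assume that $\mais(G)<n-2$. Deleting arcs until $\mais=n-2$ shows that $\minrank(G)\le3$. So either $\ell^*(G)\le2$ or $\ell^*(G)=3=\minrank(G)$.

\subsection{Four or More Bits}

We reduce from a problem in which two parties answer questions separately, as in multi-prover proofs~\cite{bfl}.

A \emph{branching program} is an acyclic graph with a start node, an accepting sink, and a rejecting sink. Each non-sink node $\nu$ reads one input bit, and passes to its successor $\nu_\beta$ if the bit equals $\beta$. Our programs have inputs $(q_1,a_1,q_2,a_2)$, where $q_t\in\F^m$ and $a_t\in\F^r$ are the \emph{question} and the \emph{answer} of party $t$. A program is \emph{satisfiable} if there are tables $A_1,A_2:\F^m\to\F^r$ such that it accepts $(q_1,A_1(q_1),q_2,A_2(q_2))$ for all $q_1,q_2$.

The main step is the following proposition, which we prove in Section~\ref{sec:prop}.

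\begin{proposition}\label{prop}
Let $\Pi$ be a program with $\sigma$ nodes that accepts some input with $q_1=q_2=0$. In time polynomial in $\sigma+m+r$, we can construct a graph $G$ with $O(\sigma+m+r)$ vertices such that
\begin{itemize}
\item $\mais(G)\ge4$ and $\minrank(G)=5$, and
\item $\ell^*(G)=4$ if and only if $\Pi$ is satisfiable.
\end{itemize}
\end{proposition}

We use the standard simulation of machines by tilings~\cite[Sec.~6.1]{bgg}, in the following form.

\begin{lemma}\label{lem:tile}
Let $L\in\mathrm{NTIME}(2^{O(N^d)})$, where $d\ge1$ is an integer. There are a finite set $T$, relations $H,V\subseteq T^2$, an integer $C\ge1$, and a polynomial-time map from inputs of length $N\ge1$ to words $w_0\dots w_{N-1}\in T^N$ with the following property. With $h=CN^d$, the input is in $L$ if and only if some $\tau:\mathbb{Z}_{2^h}^2\to T$ satisfies $\tau(j,0)=w_j$ for $j<N$ and, for all $q$,
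\[
(\tau(q),\tau(q+(1,0)))\in H,\quad(\tau(q),\tau(q+(0,1)))\in V.
\]
\end{lemma}

Encode cells as questions of $m=2h$ bits, and tiles as answers of $r=O(1)$ bits. Let $\Pi$ check the following in turn:
\begin{enumerate}
\item If $q_2=q_1$, then $a_1=a_2$.
\item If $q_2=q_1+(1,0)$, then $(a_1,a_2)\in H$.
\item If $q_2=q_1+(0,1)$, then $(a_1,a_2)\in V$.
\item If $q_1=(j,0)$ with $j<N$, then $a_1=w_j$.
\end{enumerate}
The first three checks scan the questions while remembering a carry, and use $O(h)$ nodes. The fourth tests that all but $\lceil\log_2N\rceil$ bits of $q_1$ are zero, and then uses a decision tree with $O(N)$ nodes. The program is satisfiable exactly when a tiling exists, and it accepts $(0,w_0,0,w_0)$.

Proposition~\ref{prop} therefore gives a graph with $O(N^d)$ vertices for which
\begin{equation}\label{eq:red}
\text{input}\in L\iff\ell^*(G)\le4\iff\ell^*(G)<\minrank(G).
\end{equation}

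\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Both graph properties in \eqref{eq:red} are in NEXP, as is $\ell^*(G)\le k$: compute the minrank exhaustively, guess the table of an encoder, and check \eqref{eq:decode}. Hardness for $k=4$, and the last assertion, follow from \eqref{eq:red}.

Now add an isolated vertex to a graph. This raises $\mais$ by one. It also raises $\ell^*$ and $\minrank$ by exactly one. Indeed, the new bit can be sent uncoded. Conversely, its two values must use disjoint sets of codewords, so fixing it suitably leaves at most half of the codewords. For a linear code, fixing it to zero leaves a proper subspace. Adding $k-4$ isolated vertices proves the theorem.
\end{IEEEproof}

The same padding carries NP-hardness from $k=2$ to $k=3$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:time}]
By the nondeterministic time hierarchy~\cite{sfm}, some $L_1\in\mathrm{NTIME}(2^N)$ is not in $\mathrm{NTIME}(2^{N/2})$.

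Let $L_2$ consist of the padded machine descriptions $y$ for which a universal simulation of machine $y$ on input $y$ has an accepting run of at most $2^{2|y|}$ steps. Then $L_2\in\mathrm{NTIME}(2^{O(N)})$. A machine accepting the complement of $L_2$ in time $O(2^{N/2})$ would err on its own description, sufficiently padded. So no such machine exists.

Apply \eqref{eq:red} to $L_1$ and $L_2$ with $d=1$. The graphs have at most $C'N$ vertices for some constant $C'$. With $c=1/(4C')$, the language $L_1$ rules out the first two properties, and $L_2$ rules out the other two.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop}: Four Bits can Test Two Tables}\label{sec:prop}

\subsection{Derivative Systems}

Let $P$ be a finite set of variables, and let $f$ be a function on $\F^P$ with values in an $\F$-vector space. For $S\subseteq P$, put
\[
\partial_Sf(y)=f(y+e_S)+f(y),\qquad e_S=\sum_{p\in S}e_p.
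\]
We write $\partial_p$, $\partial_{p,q}$, and $\partial_{p,q,r}$ for small sets. These operators commute, and
\begin{align}
\partial_{p,q}f&=\partial_pf+\partial_qf+\partial_p\partial_qf,\label{eq:second}\\
\partial_{p,q}f(y+e_p)&=\partial_pf(y)+\partial_qf(y).\label{eq:pair}
\end{align}

A \emph{derivative system of width $k$} is a list of conditions on an unknown function $\Phi:\F^P\to\F^k$. Each condition says that $\partial_S\Phi(y)\in\Lambda$ for all $y$, where $1\le|S|\le3$ and $\Lambda\subseteq\F^k$. We require the following.
\begin{itemize}
\item[(R1)] Each $p$ has a nonzero linear functional $\chi_p$ on $\F^k$, called its \emph{type}, and the system contains $\chi_p(\partial_p\Phi)=0$.
\item[(R2)] In a condition with $|S|=3$, we can write $S=\{p,q,r\}$ so that $\chi_p,\chi_q,\chi_r$ are linearly independent and the system contains
\[
(\chi_p+\chi_q)(\partial_{p,q}\Phi)=0,\quad(\chi_p+\chi_r)(\partial_{p,r}\Phi)=0.
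\]
\end{itemize}
By \eqref{eq:pair}, a condition on $\{p,q\}$ is the same as a restriction on the values of $\partial_p\Phi+\partial_q\Phi$.

\subsection{Two Useful Lemmas}

\begin{lemma}\label{lem:compile}
Fix $k\ge3$. From a derivative system of width $k$ with $\sigma$ conditions, we can construct in polynomial time a graph $G$ with $O(\sigma)$ vertices and $\mais(G)\ge k$ such that:
\begin{itemize}
\item[(a)] $\ell^*(G)=k$ if and only if the system has a solution.
\item[(b)] If $\minrank(G)=k$, then it has a linear solution.
\item[(c)] If a linear function satisfies all conditions except one with $|S|=3$, then $\minrank(G)\le k+1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Each vertex $i$ is created with an interference set, which is never changed, and a label $\lambda(i)\in\F^P\times\F^k$. The label is either $(0,a)$ with $a\ne0$, or $(e_p,a)$ with $\chi_p(a)=1$. As we build $G$, we record what each step forces on a $k$-bit index code $\epsilon$.

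\emph{Step 1: The frame.} Create $f_1,\dots,f_k$ with labels $(0,e_1),\dots,(0,e_k)$, each having the other $k-1$ as its interference set. Then $\mais(G)\ge k$.

Some fibre of $\epsilon$ has at least $2^{n-k}$ elements. By \eqref{eq:decode}, no two of them agree outside the frame. Writing $x=(x',x'')$, where $x'$ is the frame part, this fibre is therefore $\{x:x'=\varphi(x'')\}$ for some function $\varphi$. The fibres of $x'+\varphi(x'')$ are its translates, so this map is also an index code. We replace $\epsilon$ by it, and obtain $\partial_{f_j}\epsilon=e_j$. If $\epsilon$ is linear, choosing the kernel as the fibre keeps it linear.

\emph{Step 2: Constants.} For a new vertex $i$ with label $(0,a)$ and any interference set, we add $O(1)$ vertices that force $\partial_i\epsilon=a$. We then call $i$ a \emph{constant} $a$. The frame vertices are constants already.

Let $\chi\ne0$ satisfy $\chi(a)=0$, and let $J$ be a set of constants that form a basis of $\ker\chi$. A \emph{probe} of $i$ for $\chi$ is a new vertex $o$ with interference set $J\cup\{i\}$ and a label $(0,b)$ with $\chi(b)=1$. The probe itself is not made a constant. By \eqref{eq:decode}, neither $\partial_o\epsilon$ nor $\partial_{o,i}\epsilon$ takes a value in $\ker\chi$. Hence $\chi(\partial_i\epsilon)=0$.

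Receiver $i$ ensures that $\partial_i\epsilon$ is never zero. We proceed by the Hamming weight of $a$.
\begin{itemize}
\item For weight one, probe $i$ for each coordinate functional that vanishes at $a$, taking $J$ from the frame.
\item For $a=e_s+e_t$, do the same. Also create constants $e_s$ and $e_t$ with interference set $\{i\}$, which exclude these two values of $\partial_i\epsilon$.
\item For larger weight, probe $i$ for every $\chi\ne0$ that vanishes at $a$. Every hyperplane has a basis of vectors of weight at most two, so $J$ can consist of new constants of those weights, with empty interference sets.
\end{itemize}
In each case, $a$ is the only possible value of $\partial_i\epsilon$.

For $v\ne0$, a \emph{test} $(v;B)$ is a new constant $v$ with interference set $B$. It forces $\partial_S\epsilon$ to avoid $v$ for every $S\subseteq B$.

\emph{Step 3: Variables.} Put $K_p=\ker\chi_p\setminus\{0\}$. For each $p$ and each $a$ with $\chi_p(a)=1$, create a vertex $[p,a]$ with label $(e_p,a)$ and empty interference set. Add the tests $(v;\{[p,a]\})$ for $v\in K_p$. They force $\chi_p(\partial_{[p,a]}\epsilon)=1$.

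A \emph{copy} of $i=[p,a]$ is a new vertex $i'$ with the same label and a specified interference set, together with the tests $(v;\{i,i'\})$ for $v\in K_p$. These force $\chi_p(\partial_{i'}\epsilon)=1$. So $\partial_{i,i'}\epsilon$ lies in $\ker\chi_p$, and the same tests force it to be zero.

Fix one $a_p$ with $\chi_p(a_p)=1$, and put $i_p=[p,a_p]$. For every other $i=[p,a]$, add the tests $(v;\{i_p,i\})$ for $v\in K_p\setminus\{a+a_p\}$, and a copy of $i$ with interference set $\{i_p\}$. The tests confine $\partial_{i_p,i}\epsilon$ to $\{0,a+a_p\}$, and the copy excludes $0$.

Define
\[
\Phi(y)=\epsilon\Big(\sum_py_pe_{i_p}\Big)+\sum_py_pa_p.
\]
It satisfies the conditions in (R1). The identities above show that, for every $x$ that vanishes on the probes,
\begin{equation}\label{eq:form}
\epsilon(x)=\Phi(y)+a,\quad\text{where }(y,a)=\sum_ix_i\lambda(i).
\end{equation}

\emph{Step 4: Conditions.} For each condition $(S,\Lambda)$ and each $v\notin\Lambda$, we exclude the value $v$ of $\partial_S\Phi$. If all variables in $S$ have the same type $\chi$ and $\chi(v)=1$, then (R1) has done so. Otherwise, we add one test or copy, as follows.
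\begin{itemize}
\item If $S=\{p\}$, add the test $(v+a_p;\{i_p\})$. Here $v+a_p\ne0$, since $\chi_p(v)=0$.
\item If $S=\{p,q\}$, choose $a+b=v$ with $\chi_p(a)=\chi_q(b)=1$. Add a copy of $[p,a]$ with interference set $\{[q,b]\}$.
\item If $S=\{p,q,r\}$ as in (R2), let $(\chi_p,\chi_q,\chi_r)$ map $v$ to $(\alpha,\beta,\gamma)$. Choose $b$ and $c$ with images $(\alpha+1,1,\gamma)$ and $(0,\alpha+\beta+1,1)$. Then $a=v+b+c$ has image $(1,\alpha,1)$, and
\begin{equation}\label{eq:triple}
(\chi_p+\chi_q)(a+b)=(\chi_p+\chi_r)(a+c)=1.
\end{equation}
Add a copy of $[p,a]$ with interference set $\{[q,b],[r,c]\}$.
\end{itemize}
In each case, the labels of the new receiver and its interferers sum to $(e_S,v)$. By \eqref{eq:decode} and \eqref{eq:form}, $\partial_S\Phi$ avoids $v$. So $\Phi$ is a solution, and it is linear if $\epsilon$ is. This proves (b) and one direction of (a).

\emph{Step 5: From a solution to a code.} Given a solution $\Phi$, define $\epsilon$ by \eqref{eq:form} for all $x$. Call $(e_S,a)$ \emph{visible} if $\partial_S\Phi$ avoids $a$. In particular, $(0,a)$ is visible when $a\ne0$. Receiver $i$ decodes if $\lambda(i)$ plus any sum of labels from $B_i$ is visible. We check this for every kind of vertex.
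\begin{itemize}
\item Every label is visible, by (R1). This covers empty interference sets.
\item For frame vertices, probes, and the two extra constants in the weight-two case, the sums are of the form $(0,a)$ with $a\ne0$.
\item For the tests and copies in Step 3, including the tests that accompany any copy, each sum is $(0,a)$ with $a\ne0$, or $(e_p,a)$ with $\chi_p(a)=1$.
\item For a receiver in Step 4, the full sum $(e_S,v)$ is visible by its condition. The only remaining sums are $(e_p+e_q,a+b)$ and $(e_p+e_r,a+c)$ when $|S|=3$. They are visible by (R2) and \eqref{eq:triple}.
\end{itemize}
This completes (a).

In (c), the derivative in the violated condition is constant, so it takes only one excluded value. The linear map \eqref{eq:form} then serves all receivers except one from Step 4. We send that receiver's bit uncoded.
\end{IEEEproof}

The second lemma forces a product of two variables to appear.

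\begin{lemma}\label{lem:seed}
Let $A,B,C:\F^P\to\F$, and let $p,q,r\in P$ be distinct. Suppose that
\begin{gather}
\partial_pA=\partial_qB=\partial_rC=0,\nonumber\\
\partial_{p,q}(A+B)=\partial_{p,r}(A+C)=\partial_{q,r}(B+C)=0,\nonumber\\
\partial_{p,q,r}(A+B+C)=1.\label{eq:seed}
\end{gather}
Then $\partial_qA=\partial_pB$ and $\partial_q\partial_rA=1$. These seven conditions hold for $(A,B,C)=(y_qy_r,\,y_py_r,\,y_py_q)$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:pair}, the first six conditions give
\[
\partial_qA=\partial_pB,\qquad\partial_rA=\partial_pC,\qquad\partial_rB=\partial_qC.
\]
Hence $\partial_q\partial_rA=\partial_p\partial_rB=\partial_p\partial_qC$. The seventh says that $\partial_{q,r}A+\partial_{p,r}B+\partial_{p,q}C=1$. Expand it by \eqref{eq:second}. The first derivatives cancel in pairs, and the three equal second derivatives sum to $\partial_q\partial_rA$. The same computation verifies the stated solution.
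\end{IEEEproof}

The conditions \eqref{eq:seed} form a system of width three for $\Phi=(A,B,C)$, with the coordinate functionals as types. It has a solution, but no linear solution. Lemma~\ref{lem:compile} gives a graph with $\ell^*=3<\minrank$, which completes the proof of Theorem~\ref{thm:two}.

\subsection{Basic Ideas}

We now build a system of width four. The coordinates of $\Phi$ are called \emph{channels}, and are named $0,1,2,*$. Integer channel indices are read modulo three. We write $D_p^c=\partial_p\Phi_c$.

Certain first derivatives will represent the questions, the answers, and the computation of $\Pi$. All conditions are invariant under translation, so none can say directly that a question equals a coordinate of $y$. The difficulty is to force all $2^m$ questions to occur.

Lemma~\ref{lem:seed} supplies one nonzero second derivative. A chain that cycles through three channels turns it into a triangular matrix of second derivatives of any size. This matrix lets each party reach every question without changing the channel that holds the other party's bits. The conditions fall into four groups.

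\subsection{Group 1: One Product}

Introduce variables $v_0,\dots,v_{6m}$. Impose \eqref{eq:seed} with
\[
(p,q,r)=(v_0,v_1,v_2),\qquad(A,B,C)=(\Phi_0,\Phi_*,\Phi_2).
\]
The types of $v_0,v_1,v_2$ are the channels $0,*,2$. This group contains the only condition on three variables, and (R2) holds. By Lemma~\ref{lem:seed},
\begin{equation}\label{eq:base}
D_{v_1}^0=D_{v_0}^*,\qquad\partial_{v_1}\partial_{v_2}\Phi_0=1.
\end{equation}

\subsection{Group 2: A Chain of Products}

For all indices in range, impose
\begin{gather*}
D_{v_i}^i=0,\qquad\partial_{v_i,v_{i+2}}(\Phi_i+\Phi_{i+2})=0,\\
D_{v_b}^*=0\quad\text{for even }b\ge4.
\end{gather*}
For $i\ge3$, the type of $v_i$ is channel $i$. By \eqref{eq:pair}, the first line gives $D_{v_i}^{i+2}=D_{v_{i+2}}^i$.

For $b\equiv a+1\pmod3$, define the function
\[
M(a,b)=\partial_{v_a}\partial_{v_b}\Phi_{a+2}.
\]
If $a,b\le6m-2$, then
\[
M(a,b)=\partial_{v_b}D_{v_{a+2}}^a=M(b,a+2).
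\]
Applying this twice gives $M(a,b)=M(a+2,b+2)$.

By \eqref{eq:base}, $M(1,2)=1$. For $b=6g+2$ with $g\ge1$, it also gives
\[
M(1,b)=\partial_{v_b}D_{v_0}^*=\partial_{v_0}D_{v_b}^*=0.
\]
So, for odd $i$ and indices in range,
\begin{equation}\label{eq:tri}
M(i,i+6g+1)=\begin{cases}1,&g=0,\\0,&g\ge1.\end{cases}
\end{equation}
These are identities on all of $\F^P$, with no assumption on the degree of $\Phi$.

\subsection{Group 3: The Questions}

For $t\in\{1,2\}$ and $1\le j\le m$, put $\bar t=3-t$ and
\[
i(t,j)=6j+2t-5.
\]
The index $i=i(t,j)$ is odd and at least three. Modulo three, $i+2$ equals $\bar t$, and $i$ equals $0$ or $t$.

Introduce a variable $u_{t,j}$ whose type is channel $\bar t$, and impose
\begin{equation}\label{eq:u}
D_{u_{t,j}}^{\bar t}=0,\qquad\partial_{u_{t,j},v_{i+1}}(\Phi_*+\Phi_{\bar t})=0.
\end{equation}
Since $D_{v_{i+1}}^*=0$, we get $D_{u_{t,j}}^*=D_{v_{i+1}}^{\bar t}$.

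Define $Q_{t,j}=D_{v_i}^*$. For $j'\ge j$, we have
\begin{align*}
\partial_{u_{t,j'}}Q_{t,j}&=\partial_{v_i}D_{v_{i(t,j')+1}}^{\bar t}\\
&=M\big(i,\,i+6(j'-j)+1\big).
\end{align*}
By \eqref{eq:tri}, flipping $u_{t,j'}$ always flips $Q_{t,j'}$, and never changes $Q_{t,j}$ for $j<j'$.

Let $U_t\subseteq\F^P$ be the subspace supported on $u_{t,1},\dots,u_{t,m}$. Choosing these coordinates in order, we obtain
\begin{equation}\label{eq:onto}
(Q_{t,1},\dots,Q_{t,m})\text{ maps }U_t\text{ onto }\F^m.
\end{equation}

\subsection{Group 4: The Program}

Introduce a variable $s_b$ for each input bit $b$, a variable $s_\nu$ for each node $\nu$, and a variable $s'_\nu$ for each non-sink node. We call these \emph{selectors}. Every selector $s$ has channel $*$ as its type, and we impose $D_s^*=0$. We also impose the following.
\begin{enumerate}
\item If $b$ is question bit $j$ of party $t$, and $i=i(t,j)$, then
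\[
D_{s_b}^0=D_{s_b}^t,\qquad\partial_{s_b,v_i}(\Phi_*+\Phi_i)=0.
\]
Since channel $i$ is $0$ or $t$, these give $D_{s_b}^t=Q_{t,j}$.
\item For every node, $D_{s_\nu}^1=D_{s_\nu}^2=0$. Moreover, $D_{s_\nu}^0=1$ at the start node and at the accepting sink, and $D_{s_\nu}^0=0$ at the rejecting sink.
\item If $\nu$ reads a bit $b$ of party $t$, then
\[
D_{s'_\nu}^0=D_{s_\nu}^0,\qquad D_{s'_\nu}^t=D_{s_b}^t.
\]
Moreover, for $\beta\in\F$ and $\mu=\nu_\beta$, at every point,
\[
\big(D_{s'_\nu}^0+D_{s_\mu}^0,\ D_{s'_\nu}^t+D_{s_\mu}^t\big)\ne(1,\beta).
\]
\end{enumerate}
By \eqref{eq:pair}, all of these are permitted conditions. The whole system has $O(\sigma+m+r)$ conditions. Let $G$ be the graph given by Lemma~\ref{lem:compile}.

\subsection{Completing the Proof}

\subsubsection{A solution gives satisfying tables}
At a point $y$, assign the value $D_{s_b}^t(y)$ to each input bit $b$ of party $t$. If the bit read at $\nu$ has value $\beta$, then items 2 and 3 give
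\[
D_{s_\nu}^0(y)=D_{s_{\nu_\beta}}^0(y).
\]
This value is therefore constant along the computation. It is $1$ at the start node, so $\Pi$ accepts the input assigned at $y$.

For every $q\in\F^m$, use \eqref{eq:onto} to choose a point $y_t(q)\in U_t$ at which party $t$ has question $q$. Let $A_t(q)$ be its answer there. By \eqref{eq:u}, $\Phi_t$ is invariant under translation by $U_{\bar t}$, and hence so are all bits of party $t$. The input assigned at $y_1(q_1)+y_2(q_2)$ is thus
\[
(q_1,A_1(q_1),q_2,A_2(q_2)).
\]
So $\Pi$ is satisfiable.

\subsubsection{Satisfying tables give a solution}
We use the name of each variable for its coordinate, and write $u_t=(u_{t,1},\dots,u_{t,m})$. Let $\mathbf e_0,\mathbf e_1,\mathbf e_2,\mathbf e_*$ be the unit vectors of the channels.

On the input $(u_1,A_1(u_1),u_2,A_2(u_2))$, let $[b]$ be the value of bit $b$. Let $[\nu]=1$ if $\Pi$ accepts when started at $\nu$, and $[\nu]=0$ otherwise. Define
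\[
F_{s_b}=[b](\mathbf e_0+\mathbf e_t),\quad F_{s_\nu}=[\nu]\mathbf e_0,\quad F_{s'_\nu}=[\nu]\mathbf e_0+[b]\mathbf e_t.
\]
Here $t$ is the party of $b$, and in the last formula $b$ is the bit read at $\nu$. Put
\begin{align*}
\Phi={}&v_0v_2\,\mathbf e_*+\sum_{i=0}^{6m-1}v_iv_{i+1}\,\mathbf e_{i+2}\\
&+\sum_{t,j}u_{t,j}v_{i(t,j)}\,\mathbf e_*+\sum_{\text{selectors }s}s\,F_s(u_1,u_2).
\end{align*}
We check the four groups.
\begin{itemize}
\item The terms of $(\Phi_0,\Phi_*,\Phi_2)$ that contain $v_0$, $v_1$, or $v_2$ are $(v_1v_2,v_0v_2,v_0v_1)$. Group 1 holds by Lemma~\ref{lem:seed}.
\item The variable $v_i$ does not occur in channel $i$, and $D_{v_i}^{i+2}=v_{i+1}=D_{v_{i+2}}^i$. No $v_b$ with even $b\ge4$ occurs in channel $*$. So Group 2 holds.
\item Channel $\bar t$ of each $F_s$ depends only on $u_{\bar t}$. For $i=i(t,j)$, we have $D_{u_{t,j}}^*=v_i=D_{v_{i+1}}^{\bar t}$. So Group 3 holds.
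\item We have $\partial_s\Phi=F_s$ and $Q_{t,j}=u_{t,j}$. Also, $[\nu]=[\nu_\beta]$ when the bit read at $\nu$ is $\beta$, and $[\nu]=1$ at the start node because the tables satisfy $\Pi$. So Group 4 holds.
\end{itemize}
By Lemma~\ref{lem:compile}(a), $\ell^*(G)=4$ if and only if $\Pi$ is satisfiable.

\subsubsection{The best linear code has five bits}
By \eqref{eq:base}, the system has no linear solution. Lemma~\ref{lem:compile}(b) gives $\minrank(G)\ge5$.

For the upper bound, take an accepted input with $q_1=q_2=0$, and define constant vectors $F_s$ from it as above. The linear function $\sum_ssF_s$ has zero derivative in every $v_i$ and every $u_{t,j}$. It satisfies Groups 2, 3, and 4, and the first six conditions of Group 1. Only the condition on three variables fails. Lemma~\ref{lem:compile}(c) gives $\minrank(G)\le5$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{ong14} L. Ong, ``Linear codes are optimal for index-coding instances with five or fewer receivers,'' in \emph{Proc. ISIT}, 2014, arXiv:1401.7369.

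\bibitem{bbjk} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{ls} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.

\bibitem{alon} N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, ``Broadcasting with side information,'' in \emph{Proc. FOCS}, 2008.

\bibitem{ong13} L. Ong, ``A new class of index coding instances where linear coding is optimal,'' in \emph{Proc. NetCod}, 2014, arXiv:1309.4166.

\bibitem{peeters} R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol.~16, no.~3, 1996.

\bibitem{dau} S. H. Dau, V. Skachek, and Y. M. Chee, ``Optimal index codes with near-extreme rates,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~3, 2014.

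\bibitem{langberg} M. Langberg and A. Sprintson, ``On the hardness of approximating the network coding capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

\bibitem{undec} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918, 2026.

\bibitem{bdpr} F. Bridoux, A. Durbec, K. Perrot, and A. Richard, ``Complexity of fixed point counting problems in Boolean networks,'' \emph{J. Comput. Syst. Sci.}, vol.~126, 2022, arXiv:2012.02513.

\bibitem{period} F. Bridoux, M. Gadouleau, D. C. Kutner, and A. Richard, ``Period Piece: NEXPTIME-complete problems on digraphs via Boolean network dynamics,'' arXiv:2610.16561, 2026.

\bibitem{dfz} R. Dougherty, C. Freiling, and K. Zeger, ``Linearity and solvability in multicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, 2004.

\bibitem{bfl} L. Babai, L. Fortnow, and C. Lund, ``Non-deterministic exponential time has two-prover interactive protocols,'' \emph{Comput. Complexity}, vol.~1, 1991.

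\bibitem{bgg} E. B\"orger, E. Gr\"adel, and Y. Gurevich, \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{sfm} J. I. Seiferas, M. J. Fischer, and A. R. Meyer, ``Separating nondeterministic time complexity classes,'' \emph{J. ACM}, vol.~25, no.~1, 1978.

\end{thebibliography}

\end{document}
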